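\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Analytic function approximation by deep networks\\ of nearly minimal path norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks with absolute value activation approximate every function analytic on $[0,1]^d$ exponentially fast under a path norm constraint that does not depend on the accuracy. The constraint can be any number above the infimum of those that permit approximation at all. For $d\ge2$, the optimal worst-case error of such networks with depth $L$ and $S$ nonzero weights is $\exp(-\Theta(\min\{L\log S,\,S^{1/d}\}))$.

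\medskip\noindent{\bf Keywords}: deep neural networks, analytic functions, bounded path norm, optimal rates
\end{abstract}

\section{Introduction}
The complexity of a class of neural networks can be limited through its architecture or through a norm of its weights. Depth makes it possible to approximate analytic functions exponentially fast, but the norms of the known constructions grow with the accuracy. It is natural to ask how much norm fast convergence really requires. Below, $\varepsilon$ is the uniform error and $n=\log_2(1/\varepsilon)$.

Exponential convergence of fixed-width ReLU networks was proved in \cite{EW}. For functions holomorphic near a $d$-dimensional cube, the networks of \cite{OSZ} have $O(n^{d+1})$ weights and, up to a logarithmic factor, depth $n$. Joint rates in width and depth are given in \cite{LSW}. In particular, width $O(N)$ and depth $O(L\log^2L)$ give the error $N^{-cL}$ when $L^{d+\alpha}\le N\le e^{L^\beta}$. Architectures with links inside the layers are treated in \cite{LFZ}. These approximation results do not constrain the path norm.

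The path norm is of interest because it controls the Rademacher complexity regardless of the width \cite{NTS}. For norm constrained ReLU networks, algebraic rates are known in terms of the norm \cite{JWY} and, for sufficiently smooth targets and a fixed norm, in terms of the width \cite{YZ}. In \cite{SCHW} a different quantity, a modified product of spectral norms, is kept bounded. The rates there are exponential for polynomials of fixed degree and algebraic for H\"older functions. The work closest to ours is that of Beknazaryan \cite{B}. He approximates functions holomorphic on a sufficiently large region by networks with absolute value activation, depth $O(n^2)$, width $O(n^{d+2})$ and path norm $O(n^{2d+5})$.

We show that, for the same networks, exponential convergence costs arbitrarily little path norm. Let $\|f\|_*$ be the infimum of the path norm constraints under which $f$ can be approximated arbitrarily well by networks of unlimited size. If $f$ is holomorphic on any neighbourhood of $[0,1]^d$ and $\delta>0$, then path norm $\|f\|_*+\delta$ and depth $O(n/\log n)$ suffice, with $O(n^d)$ nonzero weights when $d\ge2$. We also determine the optimal trade-off between depth and number of weights for $d\ge2$, and the optimal width at depths $O(n)$ for $d\ge5$. For $d=1$ our number of weights is optimal only up to a factor $n^\delta$, and for $d\le4$ the optimal width remains open.

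\textit{Notation:} Logarithms are to base $2$, and $t_+=\max\{t,0\}$. For $\bk\in\mathbb N_0^d$ we write $\bx^\bk=\prod_i x_i^{k_i}$ and $|\bk|=\sum_ik_i$. Absolute values of matrices are entrywise. The uniform norm on $[0,1]^d$ is $\|\cdot\|_\infty$, and $T_k$ is the Chebyshev polynomial of degree $k$.

\section{The class of approximating networks}
As in \cite{B}, let $a(t)=|t|$ and consider networks
$$g(\bx)=\mathbf W_L\circ a\circ \mathbf W_{L-1}\circ\dots\circ a\circ \mathbf W_0(1,\bx),\qquad \bx\in[0,1]^d,$$
with scalar output and path norm $\|g\|_\times=\big\||\mathbf W_L|\cdots|\mathbf W_0|\big\|_1$. The depth is $L$, the width is the largest dimension of a layer, and the \emph{size} is the number of nonzero weights. We write $\mathcal F(L,W,S,B)$ for the networks whose depth, width, size and path norm are at most $L,W,S$ and $B$. Put
$$\|f\|_*=\inf\{B:\ f\text{ is a uniform limit of networks }g\text{ with }\|g\|_\times\le B\}.$$
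This quantity is homogeneous and subadditive. Its analogues at fixed depth are studied in \cite{EWo,NN}.

It is convenient to allow neurons without activation. A \emph{circuit} has an input layer, consisting of the constant $1$ and some real variables, followed by layers of nodes $u=\sum_vw_vv$ or $u=|\sum_vw_vv|$, where $v$ runs over the preceding layer. Its depth, width and size count layers, nodes per layer and nonzero weights. The \emph{path weight} is $\pi=1$ on the input layer and $\pi(u)=\sum_v|w_v|\pi(v)$ elsewhere. The path weight of a circuit is the largest path weight of its outputs. For a network it equals the path norm. We use four elementary facts.

\begin{itemize}
\item[(C1)] A value can be \emph{carried} forward, without changing its path weight, at the cost of one node and one weight per layer. The constant $1$ is always carried.
\item[(C2)] A circuit of path weight $P$ is $P$-Lipschitz in the maximum norm on all real inputs. If it is fed with nodes of path weight at most $P'$, where $P'\ge1$, its outputs have path weight at most $PP'$.
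\item[(C3)] On $[0,1]^d$, a circuit with one output equals a network whose path norm is the path weight of the circuit, and whose depth, width and size are larger by at most a constant factor.
\item[(C4)] Without changing the function or the path norm, a network can be \emph{normalized} so that each row of $\mathbf W_0,\dots,\mathbf W_{L-1}$ has $l_1$ norm $1$. The row $\mathbf W_L$ then has $l_1$ norm $\|g\|_\times$.
\end{itemize}
For (C3), represent each node as $u=u^+-u^-$ with $u^\pm\ge0$. Inputs and nodes with activation need no $u^-$. For a linear node take $u^\pm=\sum_v\big((w_v)_+v^\pm+(-w_v)_+v^\mp\big)$. These sums are nonnegative, so applying $a$ does not change them, and inductively $\pi(u^+)+\pi(u^-)=\pi(u)$. For (C4), delete the hidden neurons with $\pi(u)=0$ and replace each remaining one by $u/\pi(u)$.

Our constructions use the gate
$$G(y,\tau)=\tfrac12\big(|y+\tau|-|y-\tau|\big)=\operatorname{sign}(y\tau)\min\{|y|,|\tau|\},$$
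which is $1$-Lipschitz in $y$ and has path weight $\pi(y)+\pi(\tau)$. They also use the triangle waves $Z_N(t)=\dist(Nt,2\mathbb Z)$, $t\in[0,1]$, which satisfy $Z_M\circ Z_N=Z_{MN}$. Since $t_+=(t+|t|)/2$, the formula $Z_N(t)=Nt+2N\sum_{i=1}^{N-1}(-1)^i(t-i/N)_+$ has bounded depth and path weight at most $4N^2$. Iterating $Z_2(t)=1-|2t-1|$ is much cheaper:
\begin{equation}\label{cheap}
\pi(Z_Q)\le3Q\quad\text{at depth }O(\log Q),\qquad Q\text{ a power of two}.
\end{equation}
This is the advantage of the absolute value activation observed in \cite{B}. Composing the two formulas, for a power of two $N\ge Q$ we compute $Z_N=Z_Q\circ Z_{N/Q}$ with depth $O(\log Q)$, size $O(N)$ and
\begin{equation}\label{theta}
\pi(Z_N)\le\theta:=12N^2/Q.
\end{equation}
Linear interpolation on $N$ cells gains a factor $N^{-2}$. For a large constant $Q$ this gain outweighs \eqref{theta}, which is why the path norm will stay bounded.

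\section{Main results}
We begin with the simultaneous approximation of powers. Fix $\eta\in(0,1/8]$. Call a pair $(n,N)$ \emph{admissible} if $n\ge2$ is an integer and $N\ge\max\{N_0,n^\eta\}$ is a power of two, where $N_0$ is an absolute constant chosen in the proof of the next lemma. Put $J=\lceil n/\log N\rceil$.

\begin{lemma}\label{pow}
There is an absolute constant $\kappa\ge2$ such that, for every admissible pair and every integer $m\ge2$, a circuit of depth $O(J)$ and width $O(Nm)$ has outputs $u_0,\dots,u_m$ with
$$|u_k(t)-t^k|\le2^k4^{-n}\quad(t\in[0,1]),\qquad\pi(u_k)\le\kappa^k.$$
If $m\le n$, such outputs can also be obtained with depth $O(J+\log n)$ and size $O(Nn\log^2n)$. The implied constants depend only on $\eta$.
\end{lemma}

Note that the depth bounds do not grow with the degree, and the path weight bounds do not grow with the accuracy. For a fixed polynomial, the path weight can be brought arbitrarily close to its infimum.

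\begin{lemma}\label{poly}
Let $p$ be a real polynomial in $d$ variables. Then $\|p\|_*<\infty$, and for each $B>\|p\|_*$ there is $K=K(p,B,\eta)$ with the following property. For every admissible pair, some circuit of depth at most $KJ$, width at most $KN$ and path weight at most $B$ approximates $p$ on $[0,1]^d$ with error at most $K2^{-n}$.
\end{lemma}

For $r,F>0$, let $\mathcal H^d(r,F)$ consist of the functions $f:[0,1]^d\to\mathbb R$ that have a holomorphic extension, bounded by $F$, to
$$U_r=\{\bz\in\mathbb C^d:\ \dist(z_i,[0,1])<r\text{ for all }i\}.$$
The class $\mathcal A^d(\rho,F)$ of \cite{B} is defined by continuation to an open set containing the cube. Hence it is contained in $\mathcal H^d(r,F)$ for some $r=r(d,\rho)$. This holds for every $\rho>1$, while \cite{B} assumes $\rho\ge2^{\sqrt d}$.

\begin{theorem}\label{main}
Let $d\ge1$, $r,F>0$ and $\delta\in(0,1]$. There is $C=C(d,r,F,\delta)$ such that the following holds. Let $f\in\mathcal H^d(r,F)$, $\varepsilon\in(0,1/4]$, $n=\log(1/\varepsilon)$ and $1\le\Lambda\le n$. Then some network $F_\varepsilon\in\mathcal F(L,W,S,B)$ satisfies $\|F_\varepsilon-f\|_\infty\le\varepsilon$, where
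$$B=\|f\|_*+\delta$$
and
\begin{equation}\label{budget}
L\le C\Lambda,\qquad S\le C\big(n^{\max\{d,1+\delta\}}+2^{n/\Lambda}\big),\qquad W\le C\big(n^2+\sqrt{n^d/\Lambda}+2^{n/\Lambda}\big).
\end{equation}
Moreover, $\|f\|_*\le C'(d,r)F$.
\end{theorem}

For $d\ge2$ and $\Lambda=n/\log n$, the theorem compares with \cite[Theorem 3.2]{B} as follows.
\begin{center}
\begin{tabular}{l|cccc}
&path norm&depth&size&width\\\hline
\cite{B}&$O(n^{2d+5})$&$O(n^2)$&$O(n^{2d+6})$&$O(n^{d+2})$\\
Theorem \ref{main}&$\|f\|_*+\delta$&$O(n/\log n)$&$O(n^d)$&$O\big(n^2+\sqrt{n^{d-1}\log n}\big)$
\end{tabular}
\end{center}
By definition, no constraint below $\|f\|_*$ permits convergence to $f$. Standard counting arguments give the corresponding limits on the architecture. They concern the whole class $\mathcal H^d(r,F)$.

\begin{theorem}\label{lower}
There are $c,\varepsilon_0>0$, depending only on $d,r,F$, with the following property. Let $\varepsilon\le\varepsilon_0$, $n=\log(1/\varepsilon)$, $L\ge1$, $W,S\ge2$ and $B\le1/\varepsilon$. If every $f\in\mathcal H^d(r,F)$ is within $\varepsilon$ of a network in $\mathcal F(L,W,S,B)$, then
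$$S\ge cn^d,\qquad W^2L\ge cn^d,\qquad L\log\min\{W,S\}\ge cn.$$
\end{theorem}

Thus the size in the table is optimal, and the depth is optimal among networks of size polynomial in $n$. For $d\ge5$ the width is optimal at that depth. To describe the whole trade-off, put
$$B_*=\sup_{f\in\mathcal H^d(r,F)}\|f\|_*<\infty,\qquad \mathcal E(L,S,B)=\sup_{f\in\mathcal H^d(r,F)}\ \inf_{g\in\mathcal F(L,\infty,S,B)}\|f-g\|_\infty.$$

\begin{corollary}\label{cor}
Let $d\ge2$. If $B<B_*$, then $\inf_{L,S}\mathcal E(L,S,B)>0$. If $B>B_*$, there are $c,C>0$, depending on $d,r,F,B$, such that for all $L,S\ge C$,
$$c\min\{L\log S,S^{1/d}\}\le\log\frac1{\mathcal E(L,S,B)}\le C\min\{L\log S,S^{1/d}\}.$$
\end{corollary}

Finally, we record the $l_1$ norm of the weights. By (C4), the networks in the table can be chosen with hidden weights in $[-1,1]$ and with total $l_1$ norm at most $S+B=O(n^d)$. The corresponding bound in \cite{B} is $O(n^{4d+6})$.

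\section{Proofs}
Lemma \ref{pow} rests on a refinement equation for $R_k(t)=t^k-t$, $k\ge2$. For $k=2$ it is the identity behind the squaring networks of \cite{Y,LSYZ}. Evaluating refinement equations by networks with piecewise linear gates is an idea of \cite{D}. Here the equation is summed by parts, which saves a factor $N$ in the path weight. Let $I_N$ denote piecewise linear interpolation at the points $i/N$.

\begin{lemma}\label{ref}
Let $N\ge2$. For $0\le i<N$ and $2\le j\le k$ put
$$c_i=2\lceil i/2\rceil/N,\qquad\gamma_{ikj}=\binom kjc_i^{k-j}\big((-1)^i/N\big)^j,$$
and for $i\ge1$ put $\Delta_{ikj}=\gamma_{ikj}-\gamma_{i-1,k,j}$. Then
\begin{equation}\label{delta}
|\Delta_{ikj}|\le2\binom kjN^{-j},\qquad|\Delta_{ikj}|\le4^kN^{-\max\{j,3\}}.
\end{equation}
For $t\in[0,1]$, $t'=Z_N(t)$ and $y_{ik}=\sum_{j=2}^k\Delta_{ikj}R_j(t')$, we have
\begin{equation}\label{id}
R_k(t)=I_NR_k(t)+N^{-k}R_k(t')+\sum_{i=1}^{N-1}G\big(y_{ik},\,16^kN^{-2}(t-i/N)_+\big).
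\end{equation}
\end{lemma}

\begin{proof}
The first bound holds because $c_i\in[0,1]$, and it implies the second when $j\ge3$. For $j=2$, the inequality $|c_i-c_{i-1}|\le2/N$ gives $|\Delta_{ik2}|\le k^3N^{-3}\le4^kN^{-3}$.

On $[l/N,(l+1)/N]$ we have $t=c_l+(-1)^lt'/N$. By the binomial theorem, $R_k(t)-\sum_{j\ge2}\gamma_{lkj}R_j(t')$ is affine on this interval. It agrees with $R_k$ at the endpoints, where $t'\in\{0,1\}$. Since $c_0=0$, it follows that
$$R_k(t)-I_NR_k(t)=\sum_{j=2}^k\gamma_{lkj}R_j(t')=N^{-k}R_k(t')+\sum_{i=1}^ly_{ik}.$$
For every $i$ we have $|R_j(t')|\le j\min\{t',1-t'\}\le jN|t-i/N|$, so $|y_{ik}|\le16^kN^{-2}|t-i/N|$. The $i$th gate in \eqref{id} therefore equals $y_{ik}$ for $t\ge i/N$ and vanishes for $t\le i/N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pow}]
Put $t_0=t$ and $t_{\ell+1}=Z_N(t_\ell)$, computed as in \eqref{theta} with an absolute constant $Q$ chosen below. Thus $\pi(t_\ell)\le\theta^\ell$. Put $D_0=m$ and $D_\ell=\min\{m,\lfloor16J/\ell\rfloor\}$. For $\ell=16J,\dots,0$ and $2\le k\le m$ we define approximations $v_{\ell,k}$ of $R_k(t_\ell)$. If $k>D_\ell$, then $v_{\ell,k}=0$ and no node is used. This covers all $k$ at level $16J$. Otherwise $v_{\ell,k}$ is the right-hand side of \eqref{id} at $t=t_\ell$, with $v_{\ell+1,j}$ in place of $R_j(t')$. The outputs are $u_0=1$, $u_1=t$ and $u_k=t+v_{0,k}$.

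\emph{Error.} Let $E_{\ell,k}=\sup_t|v_{\ell,k}-R_k(t_\ell)|$ and $\lambda_\ell=2N^{\ell/8}$, and assume $N_0\ge2^8$. We prove $E_{\ell,k}\le4^{-n}\lambda_\ell^k$ by downward induction on $\ell$. If $k>D_\ell$, then $E_{\ell,k}\le1$ and $\lambda_\ell^k\ge N^{2J}\ge4^n$. Otherwise, \eqref{delta} and the inequality $2N\le N^{3j/4}$ for $j\ge2$ give
$$E_{\ell,k}\le2N\sum_{j=2}^k\binom kjN^{-j}E_{\ell+1,j}\le4^{-n}\big(1+N^{-1/4}\lambda_{\ell+1}\big)^k\le4^{-n}\lambda_\ell^k.$$
At $\ell=0$ this is the required estimate.

\emph{The linear maps.} For each $i$ we must compute $(y_{ik})_{k\le D_\ell}$ from $(v_{\ell+1,j})_j$. We give two implementations. In both, the sum of the absolute weights of the paths from the $j$th input to $y_{ik}$ is at most
\begin{equation}\label{lin}
A^kN^{-\max\{j,3\}}\qquad(j\ge2),
\end{equation}
where $A\ge16$ is absolute. The first implementation is a single layer, for which \eqref{lin} follows from \eqref{delta}.

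The second uses the convolution method for Taylor shifts \cite{ASU}. The input $j=2$ is still connected directly. Up to scaling the inputs by $(\pm1/N)^j$, what remains is the difference of two maps with entries $\binom kjc^{k-j}$, where $c\in[0,1]$. Split the rows into groups $K\le k<2K$, with $K$ a power of two, and write
$$\binom kjc^{k-j}=\frac{k!}{K^k}\cdot\frac{(cK)^{k-j}}{(k-j)!}\cdot\frac{K^j}{j!}.$$
The outer factors are at most $2^k$ and $e^K$. The middle one is a convolution kernel of $l_1$ norm at most $e^K$. Apply it to the inputs $j<2K$ by fast Fourier transforms of length $4K$, storing complex numbers as pairs of nodes. The transforms have $O(\log K)$ layers of $O(K)$ nodes, and each node has boundedly many bounded weights. The Fourier multiplier is bounded by $e^K$. The paths from input $j\ge3$ to $y_{ik}$ thus have total weight at most $2^ke^{2K}K^{O(1)}N^{-j}$, which gives \eqref{lin}. All groups together have depth $O(\log D_\ell)$ and size $O(D_\ell\log D_\ell)$.

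\emph{Path weights.} Take $\kappa=2A$, a power of two $Q\ge48\kappa^3$, and $N_0=Q$. We claim that
$$\pi(v_{\ell,k})\le3A^k\theta^\ell\le(\kappa^k-1)\theta^\ell.$$
The function $I_NR_k$ vanishes at $0$, its initial slope lies in $[-1,0]$, and its jumps of slope are nonnegative with sum at most $k$. Written in terms of $t_\ell$ and $(t_\ell-i/N)_+$, it contributes at most $(1+2k)\theta^\ell$ to $\pi(v_{\ell,k})$. The second arguments of the gates contribute at most $16^k\theta^\ell$ in total. By downward induction and \eqref{lin}, the other terms contribute at most
$$\theta^{\ell+1}\Big((\kappa/N)^k+NA^k\sum_{j\ge2}\kappa^jN^{-\max\{j,3\}}\Big)\le\theta^{\ell+1}\,4\kappa^3A^kN^{-2}\le A^k\theta^\ell.$$
This proves the claim, and hence $\pi(u_k)\le\kappa^k$.

\emph{Architecture.} The values $t_\ell$ are needed in reverse order, a difficulty that also arises in \cite{BG}. We use checkpointing \cite{G}. To process a range of at most $N^s$ levels, given its first iterate, run through the range once and store every $N^{s-1}$th iterate. Then process the resulting subranges recursively, from last to first. We can take $s=1+\lceil1/\eta\rceil$, since then $N^s\ge16J$.

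At any time $O(sN)$ iterates are stored, and each $t_\ell$ is computed at most $s$ times, always by the same formula. While $t_\ell$ is being computed, level $\ell$ has not yet been reached, so at most $D_\ell$ of the values $v$ are carried. The first implementation therefore gives depth $O(J)$ and width $O(Nm)$. For $m\le n$, the second gives depth
$$O\Big(\log n+\sum_{\ell=1}^{16J}\big(1+\log(16J/\ell)\big)\Big)=O(J+\log n)$$
and size $O\big(N\log n\sum_\ell D_\ell\big)=O(Nn\log^2n)$.
\end{proof}

We will use the polarization identity
\begin{equation}\label{polar}
z_1\cdots z_q=\frac{q^q}{2^qq!}\sum_{\epsilon\in\{\pm1\}^q}\epsilon_1\cdots\epsilon_q\Big(\frac1q\sum_i\epsilon_iz_i\Big)^q.
\end{equation}
For $s\in[-1,1]$, the power $s^q$ is a polynomial in $(1+s)/2\in[0,1]$. Hence Lemma \ref{pow} provides a \emph{product circuit} that multiplies up to $d+1$ numbers from $[-1,1]$ with error $O(2^{-n})$, path weight $O(1)$, depth $O(J)$ and width $O(N)$. Its size is $O(N^2J)$.

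\begin{proof}[Proof of Lemma \ref{poly}]
Let $[p]$ be the infimum of the numbers $B$ for which a constant $K$ as in the lemma exists. By (C3), $\|p\|_*\le[p]$. We must show that $[p]$ is finite and $[p]\le\|p\|_*$. Clearly $[\,\cdot\,]$ is homogeneous and subadditive, and $[1],[x_i]\le1$.

\emph{Step 1: composition.} Write a univariate polynomial on $[-1,1]$ as
$$P(s)=\alpha+\beta s+\frac12\int_{-1}^1|s-\sigma|P''(\sigma)\,d\sigma,$$
and put $c(P)=|\alpha|+|\beta|+\frac12\int_{-1}^1(1+|\sigma|)|P''(\sigma)|\,d\sigma$. We claim that every polynomial $u$ with $\|u\|_\infty\le1$ satisfies
\begin{equation}\label{comp}
[P\circ u]\le c(P)\max\{1,[u]\}.
\end{equation}
Let $M$ be a power of two. The piecewise linear interpolant of $P$ at $s_i=-1+2i/M$ is
$$P_M(s)=\alpha_M+\beta_Ms+\frac1M\sum_{i=1}^{M-1}P''(\xi_i)|s-s_i|,\qquad|\xi_i-s_i|\le2/M.$$
Convergence of Riemann sums shows that $\alpha_M\to\alpha$ and $\beta_M\to\beta$, and that the path weight of this formula tends to $c(P)$ as $M\to\infty$.

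In the variable $t=(1+s)/2$, the remainder $P-P_M$ is a linear combination of the functions $R_k-I_MR_k$, with coefficients independent of $M$. Compute these by \eqref{id} with $M$ in place of $N$. Obtain $t'=Z_M(t)$ from \eqref{cheap}, and approximate the $R_j(t')$ by Lemma \ref{pow}, so that they have path weight $O_P(M)$. By \eqref{delta}, the remainder has path weight
$$O_P\big(M^{-2}\cdot M+M\cdot M^{-3}\cdot M+M\cdot M^{-2}\big)=O_P(1/M).$$
For fixed $M$, the depth is $O(J)$, the width is $O(N)$ and the error is $O(2^{-n})$. Taking $M$ large and using (C2) proves \eqref{comp}.

\emph{Step 2: a bound by a smoothness norm.} Markov's inequality gives $c(T_k)=O((1+k)^4)$. By \eqref{comp} and \eqref{polar}, we get $[\prod_iT_{k_i}(2x_i-1)]=O((1+|\bk|)^4)$. The Chebyshev coefficients of a polynomial $q$ are Fourier coefficients after the substitution $2x_i-1=\cos\vartheta_i$. Integration by parts bounds them by $O(\|q\|_{C^{d+5}}(1+|\bk|)^{-d-5})$. Consequently
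\begin{equation}\label{smooth}
[q]\le C_d\|q\|_{C^{d+5}([0,1]^d)}.
\end{equation}
In particular $[\,\cdot\,]$ is a finite seminorm, and so it is continuous and convex on each finite-dimensional space of polynomials.

\emph{Step 3: replacing networks by polynomials.} Let $\mu_\nu$ be the probability density on $[-1,1]$ proportional to $(1-\sigma^2)^\nu$, and let $\omega_\nu=\int|\sigma|\mu_\nu(\sigma)\,d\sigma$. Then $\omega_\nu\to0$ as the integer $\nu$ tends to infinity. On $[-1,1]$, the function $a_\nu(s)=\int|s-\sigma|\mu_\nu(\sigma)\,d\sigma$ is a convex polynomial with $a_\nu(\pm1)=1$. It satisfies
$$0\le a_\nu\le1,\qquad|a_\nu-a|\le\omega_\nu,\qquad c(a_\nu)=1+\omega_\nu.$$
Take a normalized network $g$ of depth $L$ and path norm at most $B$, and replace $a$ by $a_\nu$. The arguments of all activations stay in $[-1,1]$, so the result is a polynomial $q$. Induction over the layers, using \eqref{comp}, gives $\|q-g\|_\infty\le BL\omega_\nu$ and $[q]\le B(1+\omega_\nu)^L$. We may choose $\nu$ after $g$. Thus for every $B>\|p\|_*$ there are polynomials $q_i\to p$ uniformly with $\limsup_i[q_i]\le B$.

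\emph{Step 4: passing to the limit.} Let $\psi$ be a smooth probability density with compact support in $(0,1)^d$. For $0<h<1$ put
$$\mathcal M_hq(\bx)=\int q\big((1-h)\bx+h\by\big)\psi(\by)\,d\by.$$
Each map $\bx\mapsto(1-h)\bx+h\by$ sends the cube into itself and has path weight at most $1$. Composing with it does not raise the degree of $q$. Jensen's inequality therefore gives $[\mathcal M_hq]\le[q]$. A change of variables puts all derivatives on $\psi$, so $\|\mathcal M_hq\|_{C^{d+5}}\le C_h\|q\|_\infty$. By \eqref{smooth},
$$[p]\le[p-\mathcal M_hp]+C_dC_h\|p-q_i\|_\infty+[q_i].$$
Let $i\to\infty$ and then $h\to0$. Since $\mathcal M_hp\to p$ in a finite-dimensional space, we obtain $[p]\le B$.
\end{proof}

We turn to Theorem \ref{main}. Put $\eta=\delta/8$. Until the last paragraph of its proof, $n\ge2^8$ is a power of two and $\Lambda\in[1,n]$ is an integer. Implied constants are independent of $n$ and $\Lambda$. With $X=2^{n/\Lambda}$, we distinguish two cases.
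\begin{itemize}
\item \emph{Shallow case:} $X\ge n^{4d+2}$. Let $N$ be the least power of two with $N\ge\max\{N_0,X^{1/4}\}$.
\item \emph{Deep case:} $X<n^{4d+2}$, so that $n/\log n=O(\Lambda)$. Let $N$ be the least power of two with $N\ge\max\{N_0,n^\eta\}$. A product circuit then has width $O(n^{1/8})$ and size $O(n^{5/4})$.
\end{itemize}
In both cases $(n,N)$ is admissible and $J=O(\Lambda)$. Call a circuit \emph{small} if it satisfies \eqref{budget} with a constant independent of $n$ and $\Lambda$. Every circuit of depth $O(J)$ and width $O(N)$ is small.

The next lemma permits a large path weight. It will be applied only to terms of high degree, whose coefficients are small enough to compensate.

\begin{lemma}\label{high}
In the deep case, let $d\ge2$, $b=\lceil n^{2/3}\rceil$ and $q(\bx)=\sum_{\bk\in\{0,\dots,n-1\}^d}a_\bk\bx^\bk$, where $\sum|a_\bk|\le1$. Then a small circuit of path weight $n^{O(b)}$ approximates $q$ on $[0,1]^d$ with error $n^{O(b)}2^{-n}$. The constants depend only on $d$ and $\delta$.
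\end{lemma}

\begin{proof}
Put $\tau=2^{-b}/(4d+2)$, and call $z\in[-1,1]$ \emph{good} if $\dist(z,2^{-b}\mathbb Z)\ge\tau$. We first approximate $q$ at the points of $[-1,1]^d$ whose coordinates are all good.

\emph{A factorization.} Put $t_0=z$, $t_\ell=2|t_{\ell-1}|-1$ and $s_\ell=\operatorname{sign}t_{\ell-1}$. The function $t_\ell$ is a triangle wave with slopes $\pm2^\ell$ and zeros in $2^{-\ell}\mathbb Z$. Thus $|t_\ell|\ge\tau$ for good $z$ and $\ell\le b$. Also
\begin{equation}\label{binom}
t_{\ell-1}^k=s_\ell^k\sum_{j=0}^k2^{-k}\binom kjt_\ell^j.
\end{equation}
In this proof let $D_0=n$, $D_\ell=\min\{n,\lceil2n/\ell\rceil\}$ and $D=D_b=O(n^{1/3})$. Define
$$M_\ell=\Big(s_\ell^k2^{-k}\binom kj\Big)_{0\le k<D_{\ell-1},\ 0\le j<D_\ell},\qquad M(z)=M_1\cdots M_b,\qquad v(z)=(t_b^j)_{0\le j<D}.$$
Iterating \eqref{binom} expands $z^k$ as a sum over sequences $k=k_0\ge\dots\ge k_b$. The modulus of each term is at most the probability of its sequence in the Markov chain $k_\ell\sim\mathrm{Bin}(k_{\ell-1},1/2)$. The entry $(M(z)v(z))_k$ omits exactly the sequences with $k_\ell\ge D_\ell$ for some $\ell$. The law of $k_\ell$ is $\mathrm{Bin}(k,2^{-\ell})$. For $k<n$, the event $k_\ell\ge D_\ell$ is therefore empty if $D_\ell=n$, and otherwise has probability at most $2^k2^{-\ell D_\ell}\le2^{-n}$. Hence
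\begin{equation}\label{fact}
|(M(z)v(z))_k-z^k|\le b2^{-n},\qquad0\le k<n.
\end{equation}

For good $z$ and $|y|\le1$ we have $s_\ell y=G(y,t_{\ell-1}/\tau)$. Each $M_\ell$ has norm at most $1$ on $l_\infty$, and its transpose has norm at most $1$ on $l_1$. Given the $t_\ell$, we can thus apply $M(z)$ exactly on the $l_\infty$ unit ball, and $M(z)^\top$ exactly on the $l_1$ unit ball. Either operation has depth $O(b)$, width $O(n)$, size $O(\sum_\ell D_\ell^2)=O(n^2)$ and path weight $n^{O(b)}$.

\emph{The circuit.} Write $\bz=(z_1,\bz',\bz'')$, where $\bz''$ has $d_2=\min\{2,d-1\}$ coordinates and $\bz'$ has $d_1=d-1-d_2\ge0$ coordinates. Put $W_0=n^2+\sqrt{n^d/\Lambda}$, and let $V$ be the largest power of two not exceeding $\min\{n^{1+d_1},W_0\}$. Then $n\le V\le n^{d-1}$. Tile $\{0,\dots,n-1\}^{d_1}$ by $T=n^{1+d_1}/V$ translates $\bj+\mathcal I$ of a box $\mathcal I$ with corner $0$ and $V/n$ elements. We have
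$$q(\bz)=\sum_\bj(\bz')^\bj\sum_{\bk''}c_{\bj,\bk''}(\bz'')^{\bk''},\qquad c_{\bj,\bk''}=\sum_{k<n,\ \bi\in\mathcal I}a_{(k,\bi+\bj,\bk'')}z_1^k(\bz')^\bi.$$
The circuit computes the following quantities in turn.
\begin{enumerate}
\item For each coordinate $z_i$: the iterates $t_\ell$, then $v(z_i)$, then the powers $z_i^k$ with $k<n$. For $v(z_i)$ apply Lemma \ref{pow} to $(1+t_b)/2$, which costs path weight at most $(2\kappa+1)^D$. For the powers use \eqref{fact}. The size is $O(n^2)$. These $O(n)$ values are carried to the end.
\item The vectors $(\bz')^\bi v(z_1)$, $\bi\in\mathcal I$, by $DV/n$ product circuits. Applying $M(z_1)$ to each of them gives the $V$ monomials $z_1^k(\bz')^\bi$. The width is $O(V)$ and the size is $O(Vn)$. These monomials are also carried to the end.
\item For each $\bj$, a \emph{block} with three parts.
\begin{enumerate}
\item Form the array $(c_{\bj,\bk''})_{\bk''}$, using $n^{d_2}$ nodes and at most $Vn^{d_2}$ weights. The exact arrays have total $l_1$ norm at most $1$.
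\item For $\ell=1,\dots,b$, apply along each axis of the array the matrix $M_\ell^\top$ of the corresponding coordinate of $\bz''$. This takes $O(\sum_\ell D_\ell^{d_2})=O(n^2)$ nodes and $O(\sum_\ell D_\ell^{d_2+1})=O(n^{d_2+1})$ weights.
\item Multiply each of the $D^{d_2}$ resulting entries by $(\bz')^\bj$ and by the matching entries of the vectors $v(z_i'')$, and sum. This takes $O(D^2n^{5/4})=O(n^2)$ nodes and weights.
\end{enumerate}
The outputs of the blocks are added to a running sum.
\end{enumerate}
By \eqref{fact}, exact evaluation of item 3 gives $q(\bz)+O(b2^{-n})$. Regard the same operation in all blocks as one stage. The circuit is then a composition of boundedly many stages, each of path weight $n^{O(b)}$. Each stage, when fed with the exact values named above, has error $n^{O(b)}2^{-n}$. By (C2), bounds of the same form hold for the whole circuit.

\emph{Scheduling.} The blocks have a common architecture with depth $O(b+J)=O(\Lambda)$, with $O(n^2)$ nodes in all, and with $O(Vn^{d_2})$ weights. Start at most $\lceil T/\Lambda\rceil$ blocks in each of $\Lambda$ consecutive layers. By (C1) this affects neither values nor path weights. The depth is $O(\Lambda)$, and the size, including carrying, is
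$$O(Vn+V\Lambda+TVn^{d_2})=O(n^d).$$
A fixed layer meets blocks with different starting times in different layers of their common architecture. It therefore contains $O(\lceil T/\Lambda\rceil n^2)$ of their nodes. If $T=1$, this is $O(W_0)$. If $T>1$, then $d_2=2$ and $V>W_0/2$, so $Tn^2/\Lambda=n^d/(V\Lambda)\le2W_0$. Thus the circuit is small.

\emph{Arbitrary points.} We use a median of approximants with different exceptional sets, as in \cite{LSYZ,Si}. Let $\bx\in[0,1]^d$ and $\mathbf 1=(1,\dots,1)$, and consider $\bz_\nu=\bx-2\nu\tau\mathbf 1$ for $\nu=0,\dots,2d$. Each coordinate fails to be good for at most one $\nu$. So at least $d+1$ of these points have only good coordinates. The coefficients of $q_\nu(\bz)=q(\bz+2\nu\tau\mathbf 1)$ have $l_1$ norm at most $(1+2^{-b})^{dn}=O(1)$, and $q_\nu(\bz_\nu)=q(\bx)$. After rescaling, apply the construction to each $q_\nu$ at $\bz_\nu$. A majority of the $2d+1$ results are accurate, and hence so is their median. The median is computed by a fixed circuit of minima and maxima.
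\end{proof}

\begin{lemma}\label{bounded}
There is $C_0=C_0(d,r,\delta)$ such that every $f\in\mathcal H^d(r,1)$ is approximated with error $O(2^{-n})$ by a small circuit of path weight at most $C_0$. All constants are uniform in $f$. In particular, $\|f\|_*\le C_0$.
\end{lemma}

\begin{proof}
First suppose that $f=\sum a_\bk\bx^\bk$ with $|a_\bk|\le(2\kappa)^{-|\bk|}$. Up to an error $O(2^{-n})$, we may replace $f$ by the sum $q$ of the terms whose exponents are all below $n$.

In the shallow case, compute the powers of each coordinate by the first part of Lemma \ref{pow}, use one product circuit for each monomial, and sum. The error is $O(2^{-n})$ and the path weight is $O(\sum_\bk|a_\bk|\kappa^{|\bk|})=O(1)$. The depth is $O(\Lambda)$, the width is $O(n^dN)$, and the size is $O(n^{2d+1}N^2)=O(X)$.

In the deep case, compute the powers by the second part of Lemma \ref{pow}, with size $O(n^{1+\eta}\log^2n)$. For $d=1$ a linear combination finishes the construction. For $d\ge2$, put $\mu=\lceil n^{3/8}\rceil$ and write $q=q_1+q_2$, where $q_1$ contains the terms whose exponents are all below $\mu^2$. The coefficients of $q_2$ have $l_1$ norm $O(2^{-\mu^2})$, and $2^{-\mu^2}n^{O(b)}=O(1)$. So Lemma \ref{high} approximates $q_2$ with path weight $O(1)$ and error $O(2^{-n})$.

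For $q_1$ we use the Paterson--Stockmeyer splitting \cite{PS}. With $\bi,\bj\in\{0,\dots,\mu-1\}^d$,
$$q_1=2^d\sum_\bj(2\kappa)^{-\mu|\bj|}c_\bj(\bx)\,\bx^{\mu\bj},\qquad c_\bj(\bx)=2^{-d}(2\kappa)^{\mu|\bj|}\sum_\bi a_{\bi+\mu\bj}\bx^\bi.$$
Here $|c_\bj|\le1$. Compute the $\bx^\bi$ once by product circuits, and form the $c_\bj$, which have path weight $O(1)$. One more product circuit for each $\bj$ gives $c_\bj\bx^{\mu\bj}$ with path weight $O(\kappa^{\mu|\bj|})$. The sum has path weight $O(1)$ and error $O(2^{-n})$. This part has depth $O(J)$ and size $O(\mu^{2d}+\mu^dn^{5/4})=O(n^d)$. Its width is $O(n^{(3d+1)/8})=O(n^2+n^{(d-1)/2})$. Since $\Lambda\le n$, it is small.

Now let $f\in\mathcal H^d(r,1)$, and fix an integer $H>(1+4\kappa)/r$. For $\nu\in\{0,\dots,H\}^d$ put $f_\nu(\by)=f((\nu-\mathbf 1+2\by)/H)$. By Cauchy's inequalities on the polydisc $|y_i|\le2\kappa$, each $f_\nu$ is a power series of the kind just treated. With $y_{\nu,i}=(1+G(Hx_i-\nu_i,1))/2\in[0,1]$, we have
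$$f(\bx)=\sum_\nu f_\nu(\by_\nu)\prod_{i=1}^d(1-|Hx_i-\nu_i|)_+.$$
Indeed, the products form a partition of unity, and $f_\nu(\by_\nu)=f(\bx)$ on the support of the $\nu$th one. The number of terms is bounded and all factors lie in $[-1,1]$. Product circuits and (C2) complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{bounded} with $\delta=1$ gives $\|f\|_*\le C'(d,r)F$. For general $\delta$, put $\xi=\delta/(3C_0(d,r/2,\delta))$. By Montel's theorem, the extensions of the functions in $\mathcal H^d(r,F)$ form a totally bounded set in the uniform norm on $\overline{U_{r/2}}$. By Runge's theorem for products of convex planar domains, they are uniform limits of polynomials there. Replacing $p(\bz)$ by $(p(\bz)+\overline{p(\bar\bz)})/2$ makes these polynomials real. Hence there is a finite set $\mathcal P$ of real polynomials, depending only on $d,r,F,\delta$, such that each $f\in\mathcal H^d(r,F)$ satisfies $f-p\in\mathcal H^d(r/2,\xi)$ for some $p\in\mathcal P$.

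By Lemma \ref{bounded}, a small circuit of path weight at most $\delta/3$ approximates $f-p$ with error $O(2^{-n})$. In particular $\|p\|_*\le\|f\|_*+\delta/3$. By Lemma \ref{poly}, a small circuit of path weight at most $\|p\|_*+\delta/3$ approximates $p$ with error $O(2^{-n})$. The constants are uniform because $\mathcal P$ is finite. Adding the two circuits and using (C3), we obtain a network satisfying \eqref{budget}, with path norm at most $\|f\|_*+\delta$ and error at most $K2^{-n}$, where $K=K(d,r,F,\delta)\ge1$.

Finally, let $n_0=\log(1/\varepsilon)$ and $\Lambda_0\in[1,n_0]$ be the real parameters of the theorem. Apply the above with the least power of two $n\ge\max\{2^8,n_0+\log K\}$ and with $\Lambda=\lceil\Lambda_0n/n_0\rceil\le n$. The error is at most $\varepsilon$. Since $n=O(n_0)$, $\Lambda_0\le\Lambda=O(\Lambda_0)$ and $n/\Lambda\le n_0/\Lambda_0$, the bounds \eqref{budget} hold for $n_0$ and $\Lambda_0$.
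\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
For the last inequality we count linear pieces, as in \cite{Y}. Let $w=\min\{W,S\}$. Each hidden layer has at most $w$ nonzero neurons. On a line, the network therefore has at most $(w+1)^L\le w^{2L}$ affine pieces. The class contains $F(1+r)^{-2}x_1^2$, and every affine function differs from $x_1^2$ by at least $h^2/8$ somewhere on an interval of length $h$. Thus $\varepsilon\ge F(1+r)^{-2}w^{-4L}/8$, which gives $L\log w\ge cn$.

For the first inequality we compare entropies. The packing below is the classical one for analytic functions \cite{KT}. There is $A_1=A_1(d,r)\ge2$ such that all polynomials
$$p=\sum_{\bk\in\{0,\dots,m-1\}^d}a_\bk\prod_iT_{k_i}(2x_i-1),\qquad0\le a_\bk\le FA_1^{-m},$$
belong to $\mathcal H^d(r,F)$. Chebyshev coefficients are bounded by $2^d$ times the uniform norm. Take $m=\lfloor n/(2\log A_1)\rfloor$, so that $A_1^{-m}\ge\sqrt\varepsilon$, and let the $a_\bk$ be multiples of $5\cdot2^d\varepsilon$. For small $\varepsilon$ this gives at least $2^{c'n^{d+1}}$ functions at mutual distances at least $5\varepsilon$.

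Now normalize a nonzero network of size at most $S$ and path norm at most $1/\varepsilon$. Apart from the input, it has at most $S$ neurons and at most $S$ layers. Round its weights towards zero to multiples of $\zeta=\varepsilon^2/S^2$. Each row changes by at most $S\zeta$ in $l_1$. The hidden rows still have norm at most $1$, and the hidden values stay in $[0,1]$. Hence the $i$th hidden layer changes by at most $iS\zeta$, and the output by at most $S^2\zeta/\varepsilon=\varepsilon$.

A rounded network is determined by the positions and values of at most $S$ weights. The rounded networks therefore represent at most
$$\big((S+d+1)^2(2S^2\varepsilon^{-3}+1)\big)^S$$
functions. Each is within $2\varepsilon$ of at most one member of the packing. So $S\log(S/\varepsilon)\ge c''n^{d+1}$. Either $S\ge n^d$, or $\log(S/\varepsilon)=O(n)$; in both cases $S\ge cn^d$. Every network under consideration also has size at most $2LW^2$, and the same argument gives $W^2L\ge cn^d$.
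\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $B<B_*$, some $f$ in the class has $\|f\|_*>B$. This $f$ is at positive distance from the set of all networks of path norm at most $B$.

Let $B>B_*$, and let $C_1$ be the constant of Theorem \ref{main} for $\delta=\min\{1,B-B_*\}$. Apply that theorem with
$$n=c\min\{L\log S,S^{1/d}\},\qquad\Lambda=\lceil2n/\log S\rceil.$$
For small $c$ and large $L,S$ we have $n\ge2$ and $\Lambda\le n$. The depth is at most $C_1(2cL+1)\le L$, and the size is at most $C_1(c^dS+\sqrt S)\le S$. Thus $\mathcal E(L,S,B)\le2^{-n}$. The count of linear pieces above shows that $\mathcal E(L,S,B)>0$. The opposite inequality follows from Theorem \ref{lower} with $\varepsilon=2\mathcal E(L,S,B)$, which is at most $\min\{\varepsilon_0,1/B\}$ for large $L$ and $S$.
\end{proof}

\end{document}
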